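# How many distances does a location-free robust scale estimate for fuzzy data need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The location-free scale estimates $S_n$, $Q_n$ and $T_n$ for fuzzy data are defined through all the 1-norm distances between $n$ observations. At samples without ties, their explosion and implosion breakdown points are $\lceil n/2\rceil/n$ and $\lfloor n/2\rfloor/n$.**

**This paper determines how many distances such robustness requires. Estimates are assumed to be deterministic and to access the data only through distances, and they may depend on the labelling of the sample. For $n\ge4$ fuzzy numbers of arbitrary shape, the answer is exactly $\lceil 3n/2\rceil-2$ if pairs are chosen sequentially, and exactly $\lceil n\lceil n/2\rceil/2\rceil$ if they are prescribed in advance.**

**The exact values of $S_n$, $Q_n$ and $T_n$ are shown to require quadratically many distances. If a fixed relative error and a fixed shift in the orders of the quantiles are tolerated, linearly many distances reproduce these values at every sample and preserve both breakdown points.**

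***Index Terms*—distance between fuzzy data, finite sample breakdown point, incomplete U-statistics, majority problem, robust scale estimate**

## I. Introduction

Ratings, judgements and other imprecise observations are often recorded as fuzzy numbers. Such datasets may contain atypical values, so their spread should be summarized robustly.

A first robust summary was the median distance deviation [1], which requires a fuzzy-valued median. To avoid computing that median, De la Rosa de Sáa *et al.* [2] extended the estimates $S_n$, $Q_n$ and $T_n$ of Rousseeuw and Croux [3], which involve only distances between observations. They proved that the extensions have the same finite sample breakdown points as in the real-valued case.

One computational feature does not carry over. For real data, $S_n$ and $Q_n$ can be obtained in $O(n\log n)$ operations by exploiting the order of the line [4]. For fuzzy data, the definitions call for $\binom n2$ distances, each of which is an integral over the levels. Two questions arise:

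- How many of these distances are needed to achieve the breakdown points?
- How many are needed to reproduce the values of the estimates?

The closest precedent for the first question is the majority problem. Fischer and Salzberg [5] showed that $\lceil3n/2\rceil-2$ equality tests are necessary and sufficient to decide whether more than half of $n$ objects coincide. Versions with prescribed tests are studied in [6]–[8]. In scale estimation, however, no threshold tells us which observations should count as equal, since that threshold is the quantity being estimated. The related task of locating a ball that contains a majority, with a radius optimal up to a constant factor, requires superlinearly many distances in general metric spaces. Narayanan [9] proved this, and his linear-time algorithms for normed spaces rely on centroids or medians.

Regarding the second question, using only some pairs is the idea behind incomplete U-statistics [10]. Robustness calls for a choice of pairs that works for *every* sample, including samples contaminated with knowledge of that choice. Guarantees of this kind are known for the average distance [11], [12] and for the spectral approximation of positive semidefinite matrices [13]. Here they are needed for quantiles of distances.

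This paper aims to answer both questions. Section II collects the preliminary tools. Section III gives the exact number of distances required by the breakdown points. The sequential number turns out to be that of Fischer and Salzberg, so the unknown threshold costs nothing. Section IV deals with the values of the estimates, and Section V contains some final comments. All proofs are given in the supplementary material that follows it.

## II. Preliminary tools

Throughout the paper, $n\ge4$, $g=\lfloor n/2\rfloor$ and $h=g+1$.

### A. Fuzzy numbers and the 1-norm distance

Let $\mathcal F_c^*(\mathbb R)$ be the space of fuzzy numbers $\widetilde U$ whose levels $\widetilde U_\alpha$, $\alpha\in[0,1]$, are nonempty compact intervals. Sums and products by scalars are taken levelwise. Put
$$\psi_{\widetilde U}(t)=\begin{cases}\inf\widetilde U_{2t}&\text{if }0<t\le1/2,\\ \sup\widetilde U_{2-2t}&\text{if }1/2<t<1.\end{cases}$$
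Up to null sets, these are exactly the bounded nondecreasing functions on $(0,1)$. The correspondence preserves sums and nonnegative multiples, and $(-1)\cdot\widetilde U$ corresponds to $t\mapsto-\psi_{\widetilde U}(1-t)$. The **1-norm distance** [14] is
$$\rho_1(\widetilde U,\widetilde V)=\int_0^1|\psi_{\widetilde U}(t)-\psi_{\widetilde V}(t)|\,dt .$$
For a sample $\widetilde{\mathbf x}=(\widetilde x_1,\dots,\widetilde x_n)$ we write $d_{ij}=\rho_1(\widetilde x_i,\widetilde x_j)$ and call it the length of the pair $\{i,j\}$.

**Lemma II.1.**

*(i) Any $n$ vectors of $\mathbb R^k$, with the $\ell_1$ distance, have the same distance matrix as some sample of fuzzy numbers.*

*(ii) There are fuzzy numbers $\widetilde E_1,\dots,\widetilde E_n$ with $\psi_{\widetilde E_j}=f_0+f_j$, where $f_0,\dots,f_n$ are nonnegative, vanish on $(0,1/2)$ and have integral $1/2$, and $f_1,\dots,f_n$ have disjoint supports.*

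*(iii) For every sample and every $r>0$, there are random signs $\xi_1,\dots,\xi_n$ with $E(\xi_i\xi_j)=e^{-d_{ij}/r}$.*

Parts (i) and (iii) are versions of standard facts about $L^1$ distances.

### B. Location-free scale estimates and their breakdown points

A **scale estimate** is a nonnegative function $\tau$ of the sample such that $\tau(c\cdot\widetilde{\mathbf x}+\widetilde U)=|c|\,\tau(\widetilde{\mathbf x})$ for all $c\in\mathbb R$ and $\widetilde U\in\mathcal F_c^*(\mathbb R)$.

**Definition II.1.** (De la Rosa de Sáa *et al.* [2]) *Let $r_i$ be the $h$-th smallest of $d_{i1},\dots,d_{in}$. Then $S_n$ is the $\lceil n/2\rceil$-th smallest $r_i$, and $T_n$ is the average of the $h$ smallest $r_i$. The estimate $Q_n$ is the $\binom h2$-th smallest $d_{ij}$ with $i<j$.*

The explosion breakdown point $\mathrm{fsbp}^+$ is the smallest fraction of observations whose replacement can make an estimate arbitrarily large. The implosion breakdown point $\mathrm{fsbp}^-$ is the smallest fraction whose replacement can bring it arbitrarily close to zero [2], [15].

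**Definition II.2.** *A scale estimate is **half-robust** if, at every sample without ties,*
$$\mathrm{fsbp}^+\ge\frac{\lceil n/2\rceil}{n},\qquad \mathrm{fsbp}^-\ge\frac{\lfloor n/2\rfloor}{n}.\tag{1}$$

By [2, Theorems IV.1–IV.3], $S_n$, $Q_n$ and $T_n$ satisfy (1) with equalities.

Let $\Delta$ be the smallest diameter of a set of $h$ observations. The definitions and the triangle inequality give
$$\max\{S_n,Q_n,T_n\}\le\Delta\le2r_i\quad\text{for every }i.\tag{2}$$

### C. Distance procedures

**Definition II.3.** *A **distance procedure** is a deterministic rule that evaluates distances $d_{ij}$ one at a time and then returns a number. Its choices and its output depend on the sample only through the values already obtained. Its **cost** is the largest number of evaluations over all samples of size $n$. It is **prescribed** if it always evaluates the same pairs.*

As with incomplete U-statistics, the output may depend on the labelling of the observations. All guarantees below hold for every labelling.

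Regard a set $\mathcal E$ of pairs as a graph on $\{1,\dots,n\}$. Let $M(\mathcal E)$ be the least $r$ such that the pairs of $\mathcal E$ with length at most $r$ contain a forest with $g$ edges, with $M(\mathcal E)=\infty$ if there is no such $r$. This is the height of the $g$-th merge in single linkage clustering along $\mathcal E$.

**Lemma II.2.** *Suppose that a scale estimate has the form $M(\mathcal E)$, where $\mathcal E$ may depend on the sample, and that it never exceeds a constant multiple of $\Delta$. Then it satisfies (1) with equalities at every sample without ties.*

## III. Number of distances required by the breakdown points

### A. Pairs chosen sequentially

The following procedure discards observations two at a time, as majority voting algorithms do [5], [16]. It needs no threshold, because it confronts the shortest available pair with the longest one.

**Definition III.1.** *The **scale estimator** $M_n$ is $M(\mathcal E)$, where $\mathcal E$ is the set of pairs evaluated in the following steps. Ties and labels are settled by the order of the indices.*

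*Step 1.* Evaluate the pairs $\{1,2\},\dots,\{2g-1,2g\}$. They form the *pool*.

If $n$ is odd, remove a shortest pair from the pool and evaluate the distances from its two members to $\widetilde x_n$. Label these three indices $o,p,q$ so that $d_{op}$ is the smallest of their distances. They form the *fan*. Whenever the fan has $2s+1$ members, $w$ denotes the $s$-th smallest distance from $o$ to the other members.

If $n$ is even, there is no fan, and we put $s=0$ and $w=\infty$.

*Step 2.* Repeat the following moves as long as one of them applies. Here $\{a,b\}$ is a shortest pair of the current pool.

- (A) If $w\le d_{ab}$, transfer a longest pair of the pool to the fan, and evaluate the distances from its two members to $o$.
- (B) If $w>d_{ab}$ and the pool contains other pairs, let $\{c,c'\}$ be a longest of them, and evaluate $d_{ac}$ and $d_{ac'}$. Order $b,c,c'$ by distance to $a$ and discard the nearest and the farthest. Replace the two pairs by the pair formed by $a$ and the remaining index.

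*Step 3.* If $n$ is odd and a pair $\{a,b\}$ remains in the pool, evaluate $d_{ao}$ and $d_{aq}$.

**Theorem III.1.** *$M_n$ is a scale estimate with cost at most $\lceil3n/2\rceil-2$, and $M_n\le6\Delta$ at every sample. Therefore, at every sample without ties,*
$$\mathrm{fsbp}^+(M_n)=\frac{\lceil n/2\rceil}{n},\qquad\mathrm{fsbp}^-(M_n)=\frac{\lfloor n/2\rfloor}{n}.$$

In particular, if fewer than half of the data are replaced, $M_n$ is at most six times the diameter of the remaining data, whatever the sample size.

**Theorem III.2.** *Every distance procedure that computes a half-robust scale estimate on $\mathcal F_c^*(\mathbb R)$ has cost at least $\lceil3n/2\rceil-2$.*

### B. Pairs prescribed in advance

**Theorem III.3.** *The smallest cost of a prescribed distance procedure that computes a half-robust scale estimate is*
$$\left\lceil\frac n2\left\lceil\frac n2\right\rceil\right\rceil .$$
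*The lower bound holds even if all data, including the outliers, are intervals, and hence also for trapezoidal data.*

Table I compares the three counts. Its first column corresponds to the size of the questionnaire dataset analyzed in [2].

TABLE I
NUMBER OF DISTANCES YIELDING THE SAME BREAKDOWN POINTS

| | $n=23$ | $n=100$ | $n=1000$ |
|---|---|---|---|
| All pairs | 253 | 4950 | 499500 |
| Optimal prescribed procedure | 138 | 2500 | 250000 |
| Optimal sequential procedure | 33 | 148 | 1498 |

**Remark III.1.** Equal breakdown points do not imply similar values. For the crisp sample $(1,2,\dots,n)$ one has $M_n=1$, whereas $S_n$ is close to $n/4$. The next section addresses this difference.

## IV. Number of distances required by the values of the estimates

### A. Exact quantile orders

**Proposition IV.1.** *Let $n\ge20$ and consider a distance procedure on $\mathcal F_c^*(\mathbb R)$ with cost at most $g^2/100$.*

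*(i) It returns the same output at some sample with $S_n=T_n=2$ and at some sample with $S_n=T_n=1$.*

*(ii) It returns the same output at some sample with $Q_n=1$ and at some sample with $Q_n=0$.*

Thus a small relative error alone does not permit a subquadratic cost. We therefore allow the orders of the quantiles to move as well. Put
$$F_i(r)=\frac{\#\{j:d_{ij}\le r\}}n,\qquad F=\frac1n\sum_iF_i,\qquad G_u(r)=\frac{\#\{i:F_i(r)\ge u\}}n .$$
Write $H^{-1}(v)=\min\{r\ge0:H(r)\ge v\}$, with $\min\emptyset=\infty$.

**Definition IV.1.** *For $\theta\in\mathbb R$, the **shifted estimates** are*
$$Q_n^{[\theta]}=F^{-1}\Big(\frac{n+h(h-1)}{n^2}+\theta\Big),\qquad S_n^{[\theta]}=G_{h/n+\theta}^{-1}\Big(\frac{\lceil n/2\rceil}n+\theta\Big),$$
$$T_n^{[\theta]}=\frac1h\sum_{k=1}^hG_{h/n+\theta}^{-1}\Big(\frac kn+\theta\Big).$$

For $\theta=0$ these are the estimates of Definition II.1.

### B. One set of pairs for all samples

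A **design of degree $D$** assigns to each index $i$ a list of indices $J_{i1},\dots,J_{iD}$, with repetitions allowed. Put $\widehat F_i(r)=D^{-1}\#\{t:d_{iJ_{it}}\le r\}$. Replacing $F_i$ by $\widehat F_i$ above defines $\widehat F$, $\widehat G_u$ and an incomplete version $\widehat\tau^{[\theta]}$ of each $\tau\in\{S_n,Q_n,T_n\}$.

**Definition IV.2.** *A design is **$(\varepsilon,\eta)$-accurate** if, for every fuzzy sample of size $n$, every $r\ge0$ and every set $A$ of indices,*
$$\sum_{i\in A}\widehat F_i(r)\le\sum_{i\in A}F_i((1+\varepsilon)r)+\eta n,$$
*and the same inequality holds with $F_i$ and $\widehat F_i$ interchanged.*

**Theorem IV.1.** *Let $\varepsilon,\delta\in(0,1]$ and $\tau\in\{S_n,Q_n,T_n\}$. Put $\eta=\delta$ if $\tau=Q_n$ and $\eta=\delta^2$ otherwise. For every $n$ there is an $(\varepsilon,\eta)$-accurate design of degree*
$$D=\lceil900/(\varepsilon\eta)^2\rceil .$$
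*With this design, for every sample and every $\theta$,*
$$\widehat\tau^{[\theta]}\le(1+\varepsilon)\tau^{[\theta+\delta]},\qquad\tau^{[\theta]}\le(1+\varepsilon)\widehat\tau^{[\theta+\delta]}.\tag{3}$$

In particular, $O(n/(\varepsilon\delta)^2)$ fixed pairs reproduce the whole distribution of distances in every fuzzy sample. The next result shows that this order is optimal in $n$, $\varepsilon$ and $\delta$ simultaneously, until it reaches $n^2$.

**Theorem IV.2.** *Let $n\ge8$, $0<\varepsilon\le1/3$ and $0<\delta\le1/32$. Fix a list of $m$ pairs $(i,j)$, allowing repetitions and $i=j$, and let $\widehat F$ be the empirical distribution function of their lengths. Suppose that, for every fuzzy sample and every $r\ge0$,*
$$\widehat F(r)\le F((1+\varepsilon)r)+\delta,\qquad F(r)\le\widehat F((1+\varepsilon)r)+\delta .$$
*Then $m\ge\min\{n^2/4,\ 2^{-19}n/(\varepsilon\delta)^2\}$.*

**Remark IV.1.** Theorem IV.1 depends on the geometry of $\rho_1$. In a general metric space, the listed pairs of distinct indices could have length $1$ and all the others length $2$. For fixed $\varepsilon,\delta<1$, quadratically many pairs would then be needed.

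### C. Values and breakdown points together

By Theorem III.3, no estimate based only on a design of bounded degree is half-robust for large $n$. A second round of at most $3n$ evaluations removes this limitation.

**Theorem IV.3.** *In the setting of Theorem IV.1, assume $\delta\le1/100$. There is a scale estimate $\tau^\#$, computed by a distance procedure with cost at most $(D+3)n$, such that at every sample*
$$\tau\le\tau^\#\le\min\{(1+\varepsilon)^2\tau^{[2\delta]},\ 2n\Delta\}.$$
*Therefore, $\tau^\#$ has the same explosion and implosion breakdown points as $\tau$ at every sample without ties.*

These inequalities also hold at contaminated samples. No contamination can push $\tau^\#$ below the original estimate, or above $(1+\varepsilon)^2$ times its shifted version.

## V. Concluding remarks

For deterministic procedures based only on distances between fuzzy numbers of arbitrary shape, the costs are as follows:

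- The breakdown points of $S_n$, $Q_n$ and $T_n$ require exactly $\lceil3n/2\rceil-2$ distances, or about half of all distances if the pairs are prescribed.
- The exact values require quadratically many distances.
- The values up to fixed tolerances, together with the exact breakdown points, can be obtained from linearly many distances.

The procedure of Section III is elementary. The designs of Section IV come from a probabilistic argument, and with the stated constants they save evaluations only for very large samples.

The following questions remain open:

- whether the lower bound of Theorem III.2 holds when all data are trapezoidal;
- the best dependence on $\delta$ for $S_n$ and $T_n$, since Theorem IV.2 concerns only the empirical distribution of the listed distances;
- the efficiency of the new estimates under specific models for random fuzzy numbers.

## Supplementary material: proofs

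### Proof of Lemma II.1

(i) Divide $(0,1)$ into $k$ equal intervals. To a vector $v$ assign the function equal to $kv_t+Kt$ on the $t$-th interval. For a sufficiently large common constant $K$, all $n$ functions are nondecreasing. Their $L^1$ distances are the given $\ell_1$ distances.

(ii) Take consecutive intervals $I_1,\dots,I_n$ with lengths $\ell_j=(2n)^{-j}$, the last one ending at $1$. They lie in $(1/2,1)$. Let $f_j=\mathbf 1_{I_j}/(2\ell_j)$. Let $f_0$ vanish to the left of $I_1$ and equal $\kappa+\sum_{i<j}1/(2\ell_i)$ on $I_j$.

For $\kappa=0$ the integral of $f_0$ is $\frac12\sum_j\sum_{i<j}(2n)^{i-j}\le\frac{n}{2(2n-1)}\le\frac12$. Choose $\kappa\ge0$ to make it exactly $1/2$. Each $f_0+f_j$ is bounded and nondecreasing.

(iii) Take a Poisson process of intensity $1/(2r)$ on $(0,1)\times\mathbb R$. Let $N_i$ count its points between the horizontal axis and the graph of $\psi_{\widetilde x_i}$, and put $\xi_i=(-1)^{N_i}$. The regions for $i$ and $j$ have a symmetric difference of area $d_{ij}$. A Poisson variable $N$ with mean $\mu$ satisfies $E(-1)^N=e^{-2\mu}$, which gives the claim. ∎

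### Proof of Lemma II.2

If at most $n-h=\lceil n/2\rceil-1$ observations are replaced, $\Delta$ is at most the diameter of the original sample, so the estimate stays bounded. Replacing $g$ observations by copies of another one gives $\Delta=0$, so the estimate vanishes.

A forest with $g$ edges on $n$ vertices has $n-g$ components. Among any $n-g+1$ observations, two are therefore at distance at most $gM(\mathcal E)$.

If at most $g-1$ observations are replaced, apply this to the remaining ones. It shows that $gM(\mathcal E)$ is at least the smallest distance in the original sample, which is positive. If $n-g$ observations are replaced by values far from each other and from the original data, apply it to these values and one original observation. It shows that $M(\mathcal E)$ can be arbitrarily large. ∎

### Proof of Theorem III.1

*Equivariance and cost.* All choices depend only on comparisons between distances. A map $\widetilde x\mapsto c\cdot\widetilde x+\widetilde U$ multiplies all distances by $|c|$, so it multiplies $M_n$ by $|c|$.

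Each move in Step 2 costs two evaluations and reduces the pool by one pair. For even $n$ the total is $g+2(g-1)$. For odd $n$, counting Step 3 as the removal of the last pair, it is $(g+2)+2(g-1)$. Both totals equal $\lceil3n/2\rceil-2$.

*Notation for the bound.* Fix a set $B$ of $h$ indices with diameter $\Delta$. Call an evaluated pair *short* if its length is at most $6\Delta$. Suppose, for a contradiction, that

$(\ast)$ there is no forest of $g$ short pairs.

Call an index *live* if it belongs to the pool or the fan. In each move (B), *record* the edge joining $a$ to the nearest of $b,c,c'$. At any stage, the recorded edges together with any forest on the live indices form a forest. Indeed, if the recorded edges are added in reverse chronological order, each attaches a new vertex. If there are $e$ recorded edges and $k$ pairs in the pool, then
$$e+k+s=g.\tag{4}$$

For odd $n$, Step 1 partitions the indices into a triple and $g-1$ pairs. One of these $g$ blocks contains two members of $B$, and $d_{op}$ is at most every distance within a block. Hence $d_{op}\le\Delta$.

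*Invariants.* We show that the following statements hold throughout Step 2.

1. More than half of the live indices belong to $B$.
2. All recorded edges have length at most $2\Delta$. For odd $n$, so do at least $s-1$ edges from $o$ to other members of the fan.
3. No pair transferred by a move (A) is contained in $B$.

They hold initially. We first note a consequence of statement 3 for odd $n$:
$$\text{if $B$ contains at least $s+1$ members of the fan, then }w\le2\Delta.\tag{5}$$
The $s-1$ transferred pairs contribute at most $s-1$ such members, so two of $o,p,q$ lie in $B$. Thus $o$ or $p$ lies in $B$, and every member of $B$ is within $2\Delta$ of $o$. This proves (5).

By statement 1, either a pool pair lies in $B$ or the hypothesis of (5) holds. Whenever the pool is nonempty, we therefore have
$$\min\{w,d_{ab}\}\le2\Delta.\tag{6}$$

Consider a move (A). By (6), $w\le2\Delta$ before the move, so $s$ edges from $o$ have length at most $2\Delta$. Hence statement 2 survives the increase of $s$. Statement 1 is unaffected. If the transferred pair were contained in $B$, all pool pairs would be short, because it is a longest one. The recorded edges, the $k$ pool pairs and those $s$ fan edges would then contradict $(\ast)$, by (4). So statement 3 survives.

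Consider a move (B). By (6), $d_{ab}\le2\Delta$, so the new recorded edge satisfies statement 2. Statement 3 is unaffected. Suppose that both discarded indices belonged to $B$. The nearer one is within $2\Delta$ of $a$, so the farther one would be within $3\Delta$. Then $d_{ac},d_{ac'}\le3\Delta$ and $d_{cc'}\le6\Delta$, so all pool pairs before the move would be short. Take these $k$ pairs, the edge $\{a,c\}$, the $e$ earlier recorded edges and $\max\{s-1,0\}$ short fan edges. They form a forest with at least $g$ edges, contradicting $(\ast)$. Thus at most one discarded index belongs to $B$, and statement 1 survives.

*Termination.* If $n$ is even, one pair remains, and it lies in $B$. With the $g-1$ recorded edges, it contradicts $(\ast)$.

If $n$ is odd and the pool is empty, statement 1 and (5) give $s$ short fan edges. With the recorded edges, they contradict $(\ast)$.

Finally, let $n$ be odd and let one pair $\{a,b\}$ remain. Then $d_{ab}<w$, so this pair is short by (6). By (4) and $(\ast)$, we must have $w>6\Delta$. By (5), $B$ has at most $s$ members in the fan. Statement 1 then forces exactly $s$ such members, as well as $a,b\in B$. By statement 3, one of $o,p,q$ belongs to $B$. Consequently, $d_{ao}\le2\Delta$ or $d_{aq}\le\Delta$.

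Step 3 thus supplies a short edge from $a$ to the fan. Together with $\{a,b\}$, the $s-1$ short fan edges and the recorded edges, it forms a forest with $e+s+1=g$ edges. This contradicts $(\ast)$.

Hence $M_n\le6\Delta$, and Lemma II.2 gives the breakdown points. ∎

### Proof of Theorem III.2

We use the adversary of Fischer and Salzberg [5] and realize its answers by contaminations of one fixed fuzzy sample.

Let $\widetilde{\mathbf x}=(\widetilde E_1,\dots,\widetilde E_n)$ be as in Lemma II.1(ii). It has no ties. If $\tau$ is half-robust, there are constants $0<c_0\le C_0<\infty$ such that $\tau\le C_0$ after any replacement of at most $n-h$ observations of $\widetilde{\mathbf x}$, and $\tau\ge c_0$ after any replacement of at most $h-2$. Choose $\lambda>0$ with $(1+\lambda)c_0>C_0$.

*The adversary.* Each request is answered by $1$ ("near") or $1+\lambda$ ("far"). The indices are partitioned into excluded indices, two-element *bars* and nonempty *flocks*. Initially each index is a flock. Let $\nu$ be the number of bars plus the number of indices in flocks. A request $\{i,j\}$, $i\ne j$, is answered by the first applicable rule.

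1. If $i$ or $j$ is excluded, answer "far".
2. If one of them, say $i$, is in a bar, answer "far". Exclude $i$ and make its partner a one-element flock.
3. If $\nu>h$, answer "far" and make $\{i,j\}$ a bar.
4. If $\nu=h$, answer "near" and merge the flocks of $i$ and $j$ if they differ.

Only rule 3 changes $\nu$, and it lowers it by one. Thus $\nu\ge h$ always, and all flocks are singletons while $\nu>h$. At the end, each "near" pair lies within a flock, and each "far" pair either is a bar or contains an excluded index.

Suppose that at least $h-1$ merges occur. The flocks contain at most $h$ indices in total, so there is a single flock of size $h$ and no bar. The other $n-h$ indices are excluded. Each of them accounts for two requests, one creating its bar and one excluding it. The number of requests is then at least
$$(h-1)+2(n-h)=\lceil3n/2\rceil-2.$$
It remains to rule out termination after at most $h-2$ merges.

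*First sample.* Let $B$ consist of all indices in flocks and one index from each bar, so that $|B|=\nu\ge h$. Put $\widetilde y_j=\widetilde E_j$ for $j\in B$, and $\widetilde y_j=\widetilde E_j+(-\lambda)\cdot\widetilde E_j$ otherwise.

For two distinct indices, the interval $(1/2,1)$ contributes $1$ to their distance. The interval $(0,1/2)$ contributes $0$ if both lie in $B$, and $\lambda$ otherwise. So $\widetilde{\mathbf y}$ agrees with all answers, and $\tau(\widetilde{\mathbf y})\le C_0$.

*Second sample.* Choose a representative in each flock. Let $\pi(j)$ be the representative of the flock of $j$, with $\pi(j)=j$ outside the flocks. Put $\widetilde z_j=\widetilde E_j+\lambda\cdot\widetilde E_{\pi(j)}$.

Since $f_1,\dots,f_n$ have disjoint supports, distinct indices are at distance $1$ if they share a flock and $1+\lambda$ otherwise. So $\widetilde{\mathbf z}$ also agrees with all answers. The sample $(1+\lambda)^{-1}\cdot\widetilde{\mathbf z}$ differs from $\widetilde{\mathbf x}$ only where $\pi(j)\ne j$. The number of such indices is the number of merges, which is at most $h-2$. Hence $\tau(\widetilde{\mathbf z})\ge(1+\lambda)c_0>C_0$.

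The procedure returns the same output at both samples, a contradiction. ∎

### Proof of Theorem III.3

*Upper bound.* As in the prescribed majority problem [6], [7], we use connectivity. For $2\le k<n$ there is a $k$-connected graph on $n$ vertices with $\lceil kn/2\rceil$ edges [17]. Let $\mathcal E$ be such a graph with $k=\lceil n/2\rceil=n-h+1$. Every set of $h$ vertices induces a connected subgraph, which contains a tree with $g$ edges. Thus $M(\mathcal E)\le\Delta$, and Lemma II.2 applies.

*Lower bound.* With fewer pairs, some vertex has degree at most $n-h$. After relabelling, none of $\{1,2\},\dots,\{1,h\}$ is evaluated. For $u>0$ and $v\ge1$, define a sample $\widetilde{\mathbf z}(u,v)$ by
$$\widetilde z_1=[-1,1],\qquad\widetilde z_j=u(j-2)\ \ (2\le j\le h),\qquad\widetilde z_j=-vj\ \ (j>h).$$
For $\lambda\ge1$, the samples $\widetilde{\mathbf z}(1,\lambda)$ and $\lambda\cdot\widetilde{\mathbf z}(1/\lambda,1)$ differ only in their first observation. In both, $d_{1j}=\lambda j$ for $j>h$. All evaluated distances therefore agree, and
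$$\tau(\widetilde{\mathbf z}(1,\lambda))=\lambda\,\tau(\widetilde{\mathbf z}(1/\lambda,1)).$$
The sample $\widetilde{\mathbf z}(1,1)$ has no ties. The sample on the left replaces $n-h$ of its observations, and the one on the right replaces $g-1$. For a half-robust estimate, the left side stays bounded as $\lambda\to\infty$ and the right side tends to infinity, a contradiction. ∎

### Proof of Proposition IV.1

By Lemma II.1(i) we may work with $\ell_1$ distances. Let $e_0,e_1,\dots$ be the coordinate vectors.

(i) Run the procedure on the vectors $u_i=e_i/2$ and $v_j=e_0+e_{g+j}/2$, $1\le i,j\le g$, adding $10e_0$ if $n$ is odd. Distances are $1$ within each of the two groups and $2$ between them, so $S_n=T_n=2$.

The pairs between the groups split into $g$ perfect matchings. One of these contains at most $g/100$ evaluated pairs. For each of its unevaluated pairs $\{u_i,v_j\}$, replace $v_j$ by $e_0+e_i/2$. Those pairs now have length $1$, and no other distance changes. At least $2(g-g/100)\ge h$ observations now have $r_i=1$, so $S_n=T_n=1$.

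(ii) Run the procedure on $g$ copies of $e_0/2$ and the $n-g$ vectors $e_i/2$, $1\le i\le n-g$. There are $\binom g2=\binom h2-g$ zero distances and all others equal $1$, so $Q_n=1$.

Among any $t>g/2\ge5$ indices, a random five-element subset contains on average at most $10(g^2/100)/\binom t2<1$ evaluated pairs. We can therefore choose successively $\lceil g/10\rceil$ disjoint five-element sets of untied observations, none containing an evaluated pair. Make the observations in each set equal to one of its members. No evaluated distance changes, and at least $g$ new zero distances appear. Thus $Q_n=0$. ∎

### Proof of Theorem IV.1

The argument combines Lemma II.1(iii) with the Rademacher bound for matrices of bounded max-norm in [18].

Let $\varphi$ equal $0$ on $(-\infty,e^{-1-\varepsilon}]$ and $1$ on $[e^{-1},\infty)$, and be linear in between. Its Lipschitz constant is $L=e/(1-e^{-\varepsilon})\le4.4/\varepsilon$. For $r>0$,
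$$\mathbf 1\{d\le r\}\le\varphi(e^{-d/r})\le\mathbf 1\{d\le(1+\varepsilon)r\}.\tag{7}$$
Let $\mathcal K$ be the convex hull of the matrices $uv^\top$ with $u,v\in\{-1,1\}^n$. Choose all $J_{it}$ independently and uniformly, and put
$$Y=\sup_{K\in\mathcal K}\Big|\frac1{nD}\sum_{i,t}\varphi(K_{iJ_{it}})-\frac1{n^2}\sum_{i,j}\varphi(K_{ij})\Big|.$$
Let $\sigma_{it}$ be independent uniform signs. Symmetrization gives
$$EY\le\frac2{nD}E\sup_{K\in\mathcal K}\Big|\sum_{i,t}\sigma_{it}\varphi(K_{iJ_{it}})\Big|.$$
The contraction inequality [19, Theorem 4.12] states that, for a bounded set of vectors $z$ and an $L$-Lipschitz function with $\varphi(0)=0$,
$$E\sup_z\Big|\sum_l\sigma_l\varphi(z_l)\Big|\le2L\,E\sup_z\Big|\sum_l\sigma_lz_l\Big|.$$
Apply it conditionally on the design. The resulting supremum is attained at a matrix $uv^\top$. It is thus the maximum of at most $4^n$ sums, each of $nD$ independent signs, and its expectation is at most $\sqrt{2nD\log4^n}$. Therefore
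$$EY\le4L\sqrt{\frac{2\log4}{D}}\le\frac{30}{\varepsilon\sqrt D}\le\eta .$$
Fix a design with $Y\le\eta$.

For any sample, $r>0$ and $A$, the matrix $K_{ij}=\mathbf 1_A(i)e^{-d_{ij}/r}$ belongs to $\mathcal K$. Indeed, take the signs $\xi_i$ of Lemma II.1(iii), and let $u_i=\xi_i$ for $i\in A$ and $u_i$ be an independent uniform sign otherwise. Then $K=E(u\xi^\top)$. Now (7) gives both inequalities of Definition IV.2. The case $r=0$ follows by right continuity.

Taking all indices as $A$ gives $\widehat F((1+\varepsilon)r)\ge F(r)-\eta$ and the symmetric inequality. These imply (3) for $Q_n$.

For $S_n$ and $T_n$, take
$$A=\{i:F_i(r)\ge u+\delta,\ \widehat F_i((1+\varepsilon)r)<u\}.$$
Accuracy gives $\delta|A|\le\delta^2n$. Hence $\widehat G_u((1+\varepsilon)r)\ge G_{u+\delta}(r)-\delta$, and so
$$\widehat G_u^{-1}(v)\le(1+\varepsilon)G_{u+\delta}^{-1}(v+\delta)\quad\text{for all }u,v.$$
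The same holds with $G$ and $\widehat G$ interchanged, and (3) follows. ∎

### Proof of Theorem IV.2

Assume $m\le n^2/4$. For $i\ne j$, let $n_{ij}$ be the number of occurrences of the unordered pair $\{i,j\}$ in the list.

*Reduction to bounded degrees.* Let $H=\{i:\sum_jn_{ij}>16m/n\}$, so that $|H|\le n/8$. A sample without ties, with $r=0$, shows that at most a fraction $1/n+\delta$ of the listed pairs have equal indices.

Next take a sample equal to $0$ outside $H$, with distinct nonzero values on $H$. It gives $\widehat F(0)\ge49/64-\delta$. Since $49/64-2\delta-1/n\ge1/2$, at least $m/2$ listed pairs join distinct indices outside $H$. A random partition separates half of them on average. So there is a partition $W\cup Z$ of all indices with
$$\sum_{i\in W\setminus H}\ \sum_{j\in Z}n_{ij}\ge m/4.\tag{8}$$

*A family of samples.* As in lower bounds for classification with a margin (see, e.g., [20]), we use about $\varepsilon^{-2}$ coordinates. Let $k$ be the largest odd integer not exceeding $1/(8\varepsilon^2)$. Then $k\ge1/(24\varepsilon^2)$.

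Give each $j\in Z$ a label $a_j\in\{1,\dots,k\}$ and a sign $\sigma_j$. Give each $i\in W$ a vector $v_i\in\{-1,1\}^k$. With $\omega$ uniform on $\{-1,1\}^k$, represent $j$ by the function $\sigma_j\omega_{a_j}$ and $i$ by $\operatorname{sign}\langle v_i,\omega\rangle$, with their $L^1$ distances. Append one $\ell_1$ coordinate, equal to $3$ on $W$ and $0$ on $Z$. Lemma II.1(i) realizes these distances by a fuzzy sample.

Distances within $W$ or within $Z$ are at most $2$. For $i\in W$ and $j\in Z$,
$$d_{ij}=4-\gamma\,\sigma_jv_i(a_j),\qquad\gamma=\frac1kE|\omega_1+\dots+\omega_k|\le1.$$
Khintchine's inequality $E|\sum_lc_l\omega_l|\ge(\sum_lc_l^2/2)^{1/2}$ [21] gives $\gamma\ge(2k)^{-1/2}\ge2\varepsilon$. For $r=4-\gamma$ we have $(1+\varepsilon)r<4+\gamma$, so no distance lies in $(r,(1+\varepsilon)r]$. The hypothesis therefore gives $|\widehat F(r)-F(r)|\le\delta$.

Put $b_{ij}=n_{ij}/m-2/n^2$. Replacing every $v_i$ by $-v_i$ decreases $\widehat F(r)-F(r)$ by $\sum_{i\in W,j\in Z}b_{ij}\sigma_jv_i(a_j)$. Choosing the $v_i$ to maximize this sum, we obtain, for all labels and signs,
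$$\sum_{i\in W}\sum_{a=1}^k\Big|\sum_{j\in Z:\,a_j=a}b_{ij}\sigma_j\Big|\le2\delta.\tag{9}$$

*Averaging.* Since $m\le n^2/4$, we have $|b_{ij}|\ge n_{ij}/(2m)$. Let $N_{ia}$ count the indices $j\in Z$ with $a_j=a$ and $n_{ij}>0$. Average (9) over uniform signs. The Khintchine and Cauchy–Schwarz inequalities give
$$2\delta\ge\frac1{2\sqrt2\,m}\sum_{i\in W}\ \sum_{j\in Z:\,n_{ij}>0}\frac{n_{ij}}{\sqrt{N_{ia_j}}}.$$
Now choose the labels independently and uniformly. For $i\notin H$ and $n_{ij}>0$, we have $EN_{ia_j}\le1+16m/(nk)$. Jensen's inequality and (8) yield
$$2\delta\ge\frac1{8\sqrt2}\Big(1+\frac{16m}{nk}\Big)^{-1/2}.$$
Thus $1+16m/(nk)\ge1/(512\delta^2)\ge2$. It follows that $m\ge2^{-14}nk/\delta^2\ge2^{-19}n/(\varepsilon\delta)^2$. ∎

### Proof of Theorem IV.3

We take candidates from large components of a sparse graph, as is done for the majority problem in [8].

Evaluate the design of Theorem IV.1. A *cluster at level $r$* is a connected component of the graph of design pairs with length at most $r$. Any two clusters, at any levels, are nested or disjoint. Among the clusters with more than $n/4$ members, at most three are therefore minimal under inclusion. Select the smallest index of each, and evaluate all distances from the selected indices. Let $R$ be the smallest $r_i$ among them. The total cost is at most $(D+3)n$.

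We claim that some index is selected and that $R\le n\Delta$. Let $B$ be a set of $h$ indices with diameter $\Delta$. Suppose that every component of the design graph induced on $B$ had at most $n/4$ members. By collecting components until their total size first reaches $n/8$, we could split $B$ into sets $B_1,B_2$ of size at least $n/8$ with no design pair between them.

Apply Definition IV.2 with $A=B_1$ and $r=0$ to the sample equal to $1$ on $B_2$ and $0$ elsewhere. For $i\in B_1$ we have $\widehat F_i(0)=1$ and $F_i(0)=1-|B_2|/n$. Hence $|B_1||B_2|\le\eta n^2$, which is impossible because $\eta\le1/100<1/64$.

So some cluster at level $\Delta$ meets $B$ and has more than $n/4$ members. It contains a selected index $i$, which is within $(n-1)\Delta$ of a member of $B$. Thus $R\le r_i\le n\Delta$, as claimed.

Define
$$\tau^\#=\min\{(1+\varepsilon)\widehat\tau^{[\delta]},\ 2R\}.$$
This is a scale estimate, since multiplying all distances by a positive constant leaves the selection unchanged. By (3),
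$$\tau\le(1+\varepsilon)\widehat\tau^{[\delta]}\le(1+\varepsilon)^2\tau^{[2\delta]},$$
and by (2), $\tau\le2R\le2n\Delta$. This proves the stated inequalities.

At a sample without ties, the bound $\tau^\#\le2n\Delta$ prevents explosion with $n-h$ replacements and permits implosion with $g$. The bound $\tau^\#\ge\tau$, together with [2, Theorems IV.1–IV.3], prevents implosion with $g-1$ replacements and permits explosion with $n-g$. ∎
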